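# Sharing the solves with one Cholesky factor among weighted least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $p$ weighted least squares problems with a common matrix and different diagonal weights and right hand sides. All are given at the same time, together with the Cholesky factor for an earlier weight. We derive a randomized iteration in which each solve with the factored matrix acts on all the problems. It reaches relative root mean square accuracy $\epsilon$ for the batch in at most $(\sigma+p)(\ln(1/\epsilon)+7)$ solves, where $\sigma$ depends on averages of the ratios of new to old weights. The number $\sigma$ never exceeds the sum of the square roots of the usual condition number bounds, and it can be smaller by a factor close to $p$. If $\epsilon\le 1/10$ and every pattern of ratios occurs sufficiently often, any method that accesses the matrix through products needs $\sigma/4$ of them in the worst case. In the same model, for one problem and $\epsilon\le1/25$, the low rank corrections of Baryamureeba, Steihaug and Zhang are optimal within a constant factor for every weight.

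**Key Words.** Weighted linear least squares, Preconditioners, Low rank corrections, Randomized iterative methods, Lower bounds.

## 1 Introduction

In this paper we study how many solves with an old Cholesky factor are needed for several reweighted least squares problems. Baryamureeba, Steihaug and Zhang [1] treat such problems one at a time. They correct the columns with the most extreme ratios of new to old weight, and then apply preconditioned conjugate gradients. We ask whether each problem needs solves of its own.

If the problems are available together, it does not. Suppose, for example, that $p$ problems change disjoint sets of weights by factors between $1/\tau$ and $\tau$. Separate treatment can require order $p\tau\ln(1/\epsilon)$ solves, whereas our iteration uses $O((p+\tau)\ln(1/\epsilon))$ and needs no structure in the matrix. For general weights the cost is governed by a number $\sigma$, defined in (3). When the ratios have large multiplicities, $\sigma$ is the worst case complexity at fixed small accuracy, up to a constant factor.

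Section 2 defines the problem and the cost. Section 3 presents the iteration, proves its convergence and combines it with low rank corrections. Section 4 contains the lower bounds, which hold for randomized methods.

We write $\|x\|_G^2=x^TGx$, and $\|x\|$ for the Euclidean norm. The $j$-th unit vector is $e_j$, and $X^*$ is the conjugate transpose of $X$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Expectation is denoted by $\mathbb E$, and a superscript $+$ marks the value after one step. Arithmetic is exact.

## 2 The Problem

Let $A\in\Re^{m\times n}$ have rank $m$, and let $H,G_1,\dots,G_p$ be positive definite and diagonal. Given $LL^T=AHA^T$, we seek the solutions $\hat y_k$ of

$$\min_y\|A^Ty-h_k\|_{G_k},\qquad k=1,\dots,p. \tag{1}$$

Such batches occur in cross-validation. They also occur within one interior-point iteration when the constraint matrix has repeated diagonal blocks, as in multicommodity flow and in stochastic programming with fixed recourse.

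A *pass* consists of one product with $A$, one solve with $LL^T$ and one product with $A^T$. This is the matrix work of a preconditioned conjugate gradient iteration. A *method with $N$ passes* knows $H$, $L$ and all $G_k$, $h_k$. It may use random numbers and unlimited computation, but it otherwise sees $A$ only through at most $N$ products with $A$ and $N$ with $A^T$, chosen adaptively. For $0<\epsilon<1$ it is *$\epsilon$-accurate* if its output satisfies

$$\mathbb E\sum_k\|A^T(y_k-\hat y_k)\|_{G_k}^2\le\epsilon^2\sum_k\|h_k\|_{G_k}^2 \tag{2}$$

for all $m$, $A$ and $h_1,\dots,h_p$. For given weights, $N(\epsilon)$ is the least number of passes of an $\epsilon$-accurate method.

Let $\Gamma_k=H^{-1}G_k$ have diagonal elements $\gamma_{kj}$. We call $(\gamma_{1j},\dots,\gamma_{pj})$ the *pattern* of the index $j$. Define

$$\sigma=\max_{\phi,\psi}\ \sum_{k=1}^p\Big(\sum_j\phi_j\gamma_{kj}\Big)^{1/2}\Big(\sum_j\psi_j\gamma_{kj}^{-1}\Big)^{1/2}, \tag{3}$$

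where $\phi$ and $\psi$ range over the probability vectors in $\Re^n$. Let $\kappa_k=\max_j\gamma_{kj}/\min_j\gamma_{kj}$, which bounds the condition number of $(AHA^T)^{-1}AG_kA^T$ by [1, Lemma 3.1]. Then

$$\max\{p,\ \max_k\sqrt{\kappa_k}\}\le\sigma\le\sum_k\sqrt{\kappa_k},$$

where $\sigma\ge p$ follows by taking $\phi=\psi$. The sum on the right governs the usual bound for separate conjugate gradient runs. It is what (3) becomes if the maximum is moved inside the sum.

Two normalizations leave (2), $\sigma$ and $N(\epsilon)$ unchanged. First, we may replace $A,h_k,G_k$ by $AH^{1/2},H^{1/2}h_k,\Gamma_k$. In all proofs we therefore take $H=I$, and write $\Pi$ for the orthogonal projector onto the range of $A^T$. Second, we may *rescale* problem $k$, replacing $G_k$ and $h_k$ by $\theta_kG_k$ and $\theta_k^{-1/2}h_k$ for any $\theta_k>0$.

## 3 An Iteration with Shared Solves

### 3.1 The Iteration

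Let $S$ be a number such that

$$\sum_k(\Gamma_k+2I+\Gamma_k^{-1})\preceq 4S\,I. \tag{4}$$

Note that $S\ge p$. We keep approximations $u_k\in\Re^n$ to $A^T\hat y_k$. A *step* with parameter $\omega\in(0,1]$ draws new random signs $\xi_1,\dots,\xi_p$ with $\mathbb E\,\xi_k\xi_l=0$ for $k\ne l$, and computes

$$
\begin{aligned}
&u=\sum_k\xi_ku_k,\qquad w=\sum_k\xi_kG_k(h_k-u_k),\\
&g=A^T(LL^T)^{-1}A(Hu+w)-u,\\
&u_k^+=u_k+\frac{\omega}{2S}\,\xi_k(I+\Gamma_k^{-1})g,\qquad k=1,\dots,p.
\end{aligned} \tag{5}
$$

This takes one pass, whatever the value of $p$.

**Algorithm 3.1** *Shared solves*

1. Set all $u_k=0$ and take $\lceil2S\ln(1/\epsilon)\rceil$ steps with $\omega=1$.
2. Take $t=\lceil10S\rceil$ steps with $\omega=1/2$. Let $\bar u_k$ be the mean of the $t$ values of $u_k$ from which these steps start.
3. For each $k$ return $y_k=(LL^T)^{-1}A\big(H\bar u_k+G_k(h_k-\bar u_k)\big)$.

The iterates $u_k$ need not lie in the range of $A^T$. The last two stages convert them into vectors $y_k$ without loss of accuracy.

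For $p=1$, step (5) is an underrelaxed form of the scheme of Eyre and Milton [6], which is a Peaceman–Rachford splitting [8]. Random superposition is used by Haber, Chung and Herrmann [7] for right hand sides that belong to the same operator. Ensemble methods [9] let different operators share a factorization, but need a solve for each member. The corrections of [1], and the related ones in [2, 13], treat one system at a time. In (5), different operators share the solve itself.

### 3.2 Properties of the Iteration

We first relate $S$ to $\sigma$.

**Lemma 3.1** *The problems can be rescaled so that $\sum_k\Gamma_k\preceq\sigma I$ and $\sum_k\Gamma_k^{-1}\preceq\sigma I$. Then (4) holds with $S=(\sigma+p)/2$.*

**Proof:** The convex function

$$f(\theta)=\frac12\max_j\sum_k\theta_k\gamma_{kj}+\frac12\max_j\sum_k(\theta_k\gamma_{kj})^{-1}$$

attains its minimum on $\theta>0$. There the two maxima are equal, since otherwise a multiple of $\theta$ would be better. Now $f(\theta)$ is the maximum over $\phi,\psi$ of

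$$\frac12\sum_k\Big(\theta_k\sum_j\phi_j\gamma_{kj}+\theta_k^{-1}\sum_j\psi_j\gamma_{kj}^{-1}\Big).$$

This expression is convex in $\theta$ and linear in $(\phi,\psi)$, which ranges over a compact convex set. By the minimax theorem [12] we may minimize over $\theta$ first, which gives $\min f=\sigma$. ■

The next lemma describes one step. Let $\delta_k=u_k-A^T\hat y_k$ and $\mathcal E=\sum_k\|\delta_k\|_{G_k}^2$.

**Lemma 3.2** *Assume (4), and let $\mathcal D=\sum_k\|u_k^+-u_k\|_{G_k}^2$. Given the current iterates,*

$$\mathbb E\,\mathcal E^++\frac{1-\omega}{\omega}\,\mathbb E\,\mathcal D\le\Big(1-\frac\omega S\Big)\mathcal E.$$

**Proof:** Let $\alpha=\sum_k\xi_k\delta_k$ and $\beta=\sum_k\xi_k\Gamma_k\delta_k$. The normal equations say that $\Pi\Gamma_k(h_k-A^T\hat y_k)=0$. Hence

$$g=\Pi(\alpha-\beta)-\alpha=-\Pi\beta-(I-\Pi)\alpha.$$

Since $\alpha+\beta=-g+\Pi\alpha+(I-\Pi)\beta$, it follows that

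$$(\alpha+\beta)^Tg=-\|g\|^2-\alpha^T\beta.$$

By (4), $\mathcal D\le\omega^2\|g\|^2/S$. Therefore

$$\mathcal E^+=\mathcal E+\frac\omega S(\alpha+\beta)^Tg+\mathcal D\le\mathcal E-\frac\omega S\alpha^T\beta-\frac{1-\omega}{\omega}\mathcal D.$$

The signs are uncorrelated, so $\mathbb E\,\alpha^T\beta=\mathcal E$. ■

**Theorem 3.1** *If (4) holds, Algorithm 3.1 is $\epsilon$-accurate and uses at most $2S\ln(1/\epsilon)+13S$ passes. Consequently, for all weights,*

$$N(\epsilon)\le(\sigma+p)\big(\ln(1/\epsilon)+7\big).$$

**Proof:** The count follows from $S\ge p\ge1$ and Lemma 3.1. For a random $p$-tuple of vectors use the norm $(\mathbb E\sum_k\|x_k\|_{\Gamma_k}^2)^{1/2}$. Let $E_1$ and $E_2$ be the norms of $(\delta_k)$ after stages 1 and 2. By Lemma 3.2,

$$E_2^2\le E_1^2\le\epsilon^2\sum_k\|A^T\hat y_k\|_{\Gamma_k}^2\le\epsilon^2\sum_k\|h_k\|_{\Gamma_k}^2.$$

Define the affine maps $r_k(x)=\Pi(x+\Gamma_k(h_k-x))-x$, so that $g=\sum_k\xi_kr_k(u_k)$. In stage 2 the increment of $u_k$ has conditional mean $(I+\Gamma_k^{-1})r_k(u_k)/(4S)$. With $\bar r_k=r_k(\bar u_k)$, these means add up to

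$$\frac{t}{4S}(I+\Gamma_k^{-1})\bar r_k.$$

The sum of the increments themselves has norm at most $E_1+E_2$. Their deviations from the conditional means are mutually orthogonal. The sum of the deviations thus has squared norm at most $\sum\mathbb E\,\mathcal D$, which is at most $E_1^2-E_2^2$ by Lemma 3.2. Hence the tuple $((I+\Gamma_k^{-1})\bar r_k)$ has norm at most

$$\frac{4S}{t}\Big(E_1+E_2+\sqrt{E_1^2-E_2^2}\Big)\le\frac{4(1+\sqrt2)}{10}E_1\le E_1.$$

Finally let $z_k=A^T(y_k-\hat y_k)$. We have $A^Ty_k=\bar u_k+\bar r_k$, and the normal equations give $z_k=\Pi(I-\Gamma_k)(z_k-\bar r_k)$. Multiplication by $z_k^T$ yields $z_k^T\Gamma_kz_k=z_k^T(\Gamma_k-I)\bar r_k$. Thus

$$\|z_k\|_{\Gamma_k}\le\|(I-\Gamma_k^{-1})\bar r_k\|_{\Gamma_k}\le\|(I+\Gamma_k^{-1})\bar r_k\|_{\Gamma_k},$$

and (2) follows. ■

With $H=I$, Lemma 3.2 and the first assertion of Theorem 3.1 hold for all symmetric positive definite $\Gamma_k$, since their proofs do not use diagonality. This lets us add low rank corrections by the following reduction, which is used again in Section 4.

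**Lemma 3.3** *Let $Z=[V\ \ U]$ have orthonormal columns, and let the range of $A^T$ be $V\mathcal R+\operatorname{range}(U)$ for a subspace $\mathcal R$. For symmetric positive definite $\Gamma$, let $Wx$ be the vector of least $\Gamma$-norm in $Vx+\operatorname{range}(U)$, and put $\tilde\Gamma=W^T\Gamma W$. Then*

$$\tilde\Gamma\preceq V^T\Gamma V,\qquad\tilde\Gamma^{-1}\preceq V^T\Gamma^{-1}V.$$

*Let $W\tilde h+Uc$ be the $\Gamma$-orthogonal projection of $h$ onto $\operatorname{range}(Z)$. Then $\|\tilde h\|_{\tilde\Gamma}\le\|h\|_\Gamma$. The minimizer of $\|A^Ty-h\|_\Gamma$ satisfies $A^T\hat y=W\tilde u+Uc$, where $\tilde u$ is the $\tilde\Gamma$-orthogonal projection of $\tilde h$ onto $\mathcal R$.*

**Proof:** The first inequality holds by minimality. Since $\tilde\Gamma$ is a Schur complement in $Z^T\Gamma Z$, its inverse is the leading block of $(Z^T\Gamma Z)^{-1}$, and $(Z^T\Gamma Z)^{-1}\preceq Z^T\Gamma^{-1}Z$. The remaining assertions hold because the ranges of $W$ and $U$ are $\Gamma$-orthogonal and the range of $A^T$ equals $W\mathcal R+\operatorname{range}(U)$. ■

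**Corollary 3.1** *Let $\mathcal Q$ be a proper subset of $\{1,\dots,n\}$, and let $\sigma_{\mathcal Q}$ be the value of (3) with the indices in $\mathcal Q$ omitted. Then*

$$N(\epsilon)\le|\mathcal Q|+(\sigma_{\mathcal Q}+p)\big(\ln(1/\epsilon)+7\big).$$

**Proof:** With $|\mathcal Q|$ passes compute $\Pi e_j$, $j\in\mathcal Q$, each in the form $A^Ty$. Let $U$ be an orthonormal basis of their span. Let $V$ be an orthonormal basis of the orthogonal complement of all $e_j$ and $\Pi e_j$, $j\in\mathcal Q$. This complement is invariant under $\Pi$. So Lemma 3.3 applies, and $V^T\Pi V$ is the orthogonal projector onto $\mathcal R$.

The rows of $V$ with indices in $\mathcal Q$ vanish. After rescaling, the $\tilde\Gamma_k$ therefore satisfy (4) with $S=(\sigma_{\mathcal Q}+p)/2$. Apply Algorithm 3.1 to the reduced problems, and map each result $x\in\mathcal R$ to $Wx+Uc$. This preserves the error. It needs no further pass, since $Vx$ and the columns of $U$ are known in the form $A^Ty$. ■

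### 3.3 Computing the Iteration

Besides its pass, a step takes $O(np)$ operations, and the storage is $O(np)$. The work can be reduced when each $G_k$ differs from $H$ only on an index set $\mathcal J_k$.

Add problems with weight $H$ and right hand side $0$ until $p$ is a power of two; this at most doubles $S$. Let the signs be a uniformly chosen row $\xi^i$ of the Walsh–Hadamard matrix. Represent the iterates as

$$u_k=\sum_i\xi_k^ic_i+s_k,$$

with $s_k$ supported on $\mathcal J_k$, and also store the elements of $u_k$ on $\mathcal J_k$. A step with row $i$ adds $(\omega/S)g$ to $c_i$ and $(\omega/2S)\xi_k^i(\Gamma_k^{-1}-I)g$ to $s_k$. The vectors it needs are

$$u=pc_i+\sum_k\xi_k^is_k,\qquad Hu+w=\sum_k\xi_k^iG_kh_k+\sum_k\xi_k^i(H-G_k)u_k.$$

The sums $\sum_k\xi_k^iG_kh_k$ are computed once by a fast transform. The means $\bar u_k$ are weighted sums of the increments and are accumulated in the same representation. A step thus takes one pass and $O(n+\sum_k|\mathcal J_k|)$ operations, and the initial and final transforms take $O(np\log 2p)$.

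For the example of Section 1, the $\mathcal J_k$ are disjoint and all ratios lie in $[1/\tau,\tau]$. Then (4) holds with $S=p+\tau/4$. The whole batch takes at most

$$(\tau/2+2p)\big(\ln(1/\epsilon)+7\big)$$

passes, each with $O(n)$ additional operations. The conjugate gradient bound for just one of the problems is about $(\tau/2)\ln(2/\epsilon)$. Suppose that $\tau\ge2$, that $\epsilon\le1/25$, and that each $\mathcal J_k$ contains both ratios $\tau$ and $1/\tau$ at least $\tau\ln(1/\epsilon)$ times. Theorem 4.3 below then shows that each problem alone needs order $\tau\ln(1/\epsilon)$ passes in the worst case, by any method.

## 4 Lower Bounds

Dereziński, Epperly and Meyer [5] proved that randomized methods need order $\sqrt\kappa\ln(1/\epsilon)$ products for one positive definite system with condition number $\kappa$. They also treat classes of matrices with outlying singular values; see further [4, 10]. We need bounds for several systems with prescribed weights. We use the conditional distribution of a Haar matrix, as in [5]. The comparison vectors in Theorem 4.1 are suggested by the hybrid argument of [3], and a determinant was used to measure progress in [11].

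In this section $H=I$, and methods are only required to be accurate when $AA^T=I$. Then $L=I$ carries no information.

### 4.1 A Model Problem

Patterns can be combined like conductances in parallel and in series.

**Lemma 4.1** *Take disjoint sets of indices. From each set form one new pattern as a weighted arithmetic or harmonic mean of its patterns. An $\epsilon$-accurate method with $N$ passes for the original weights yields one for the weights consisting of the new patterns.*

**Proof:** For a set with mean coefficients $\phi_j$, give $V$ a column with elements $\sqrt{\phi_j}$ on that set and zeros elsewhere. If the mean is harmonic, complete this column to an orthonormal basis of the vectors supported on the set, and put the added vectors in $U$. The matrices $\tilde\Gamma_k$ of Lemma 3.3 are then diagonal and have the new patterns.

Given $\tilde A$ and $\tilde h_k$, apply the method to $A^T=[V\tilde A^T\ \ U]$ and $h_k=W_k\tilde h_k$, and return the first block of each $y_k$. A product with $A$ or $A^T$ takes one with $\tilde A$ or $\tilde A^T$. The right hand side of (2) is unchanged. The left hand side does not increase, since $\|V^Tz\|_{\tilde\Gamma_k}\le\|z\|_{\Gamma_k}$ on the range of $Z$. ■

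The *model problem* has parameters $\tau_1,\dots,\tau_p>0$ and an integer $d>p$. Let $\Lambda_k$ be the $d\times d$ diagonal matrix with

$$(\Lambda_k)_{ii}=\frac{\tau_k+\tau_i/\tau_k}{1+\tau_i}\quad(i\le p),\qquad(\Lambda_k)_{ii}=\tau_k\quad(i>p).$$

The weights are $\Gamma_k=\operatorname{diag}(\Lambda_k^{-1},\Lambda_k)$ on $\mathbb C^d\times\mathbb C^d$, which we identify with $\Re^{4d}$. Put

$$D_k=(\Lambda_k-I)(\Lambda_k+I)^{-1},\qquad C_k=(I-D_k^2)^{1/2},\qquad\rho_k=\frac{\tau_k-1}{\tau_k+1}.$$

Then $D_ke_k=0$ and $\|D_k\|\le|\rho_k|<1$. Let $O$ be a Haar distributed unitary matrix of order $d$, and take

$$A^Ty=\tfrac12(O^*y+y,\ O^*y-y),\qquad h_k=\sqrt{\tau_k}\,(e_k,e_k).$$

We have $AA^T=I$. A product with $A$ amounts to one with $O$, called a *forward* step. A product with $A^T$ amounts to one with $O^*$, called a *backward* step.

Consider an $\epsilon$-accurate method with $N$ passes, where $2N<d$. Fix its random numbers so that (2) holds on average over $O$. By orthogonalizing the queries and adding unused ones, we may assume that it takes exactly $N$ steps of each kind, and that each reveals a new pair of unit vectors with $Ov=g$.

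After $s$ steps the known part of $O$ is the partial isometry $O_0=\sum gv^*$. Let $P=I-O_0^*O_0$ and $P'=I-O_0O_0^*$. By unitary invariance and induction on $s$, the remainder $O-O_0$ is, given the past, a Haar distributed isometry from $\operatorname{range}(P)$ to $\operatorname{range}(P')$. In a forward step, $v\in\operatorname{range}(P)$ is determined by the past and $g$ is uniform on the unit sphere of $\operatorname{range}(P')$. In a backward step the roles are exchanged.

The uncertainty in problem $k$ is measured by

$$a_k=P(I-D_kO_0)^{-1}e_k.$$

Initially $a_k=e_k$. We omit the index $k$ when one problem is considered.

**Lemma 4.2** *After the last step, $\sum_k\tau_k\,\mathbb E\|a_k\|^2\le8\epsilon^2\sum_k\tau_k$.*

**Proof:** First take $h=(e,e)$, and let $y=O(I-DO)^{-1}e$. Then $O^*y=e+Dy$, which gives $\|Cy\|=1$ and

$$\Gamma(A^Ty-h)=\tfrac12\big((I-D)y-e,\ -(I+D)y-e\big).$$

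The map $A(x_1,x_2)=\frac12(O(x_1+x_2)+x_1-x_2)$ sends this vector to zero. Thus $y$ is the solution.

The conditional distribution of $O-O_0$ is invariant under multiplication by a complex number $z$ with $|z|=1$. If we replace $O$ by $O_0+z(O-O_0)$, then $y$ is holomorphic for $|z|\le1$. By the mean value property, the conditional mean of $y$ is $O_0x$, where $x=(I-DO_0)^{-1}e$. Since $\|x\|^2=1+\|DO_0x\|^2$, we have $\|CO_0x\|^2=1-\|a\|^2$. So the conditional variance of $Cy$ is $\|a\|^2$.

The two blocks of $A^T\delta$ differ by $\delta$, and $C^2=4(\Lambda+2I+\Lambda^{-1})^{-1}$. The Cauchy–Schwarz inequality in each coordinate gives $\|C\delta\|^2\le4\|A^T\delta\|_\Gamma^2$. The expected squared error in problem $k$ is therefore at least $\tau_k\mathbb E\|a_k\|^2/4$, while $\|h_k\|_{\Gamma_k}^2=2\tau_k$. ■

To describe a step, let

$$Y=(I-O_0D)^{-1},\qquad\Theta=P(I-DO_0)^{-1}DP'=PDYP'.$$

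Let $\mathcal F$ be the orthogonal complement of $e_1,\dots,e_p$ and the ranges of $O_0$ and $O_0^*$. Its dimension is at least $d-2s-p$.

**Lemma 4.3** *We have $\Theta f=\rho f$ for $f\in\mathcal F$. Every unit vector $g\in\operatorname{range}(P')$ satisfies*

$$\|\Theta g\|^2=1-\|CYg\|^2\le\rho^2. \tag{6}$$

*A step that reveals $Ov=g$ gives*

$$a^+=(I-vv^*)\Big(a+\frac{v^*a}{1-\zeta}\,\Theta g\Big),\qquad\zeta=v^*\Theta g. \tag{7}$$

**Proof:** For $f\in\mathcal F$ we have $Df=\rho f$, $O_0f=0$ and $Pf=P'f=f$. Next let $y=Yg=g+O_0Dy$. The two terms are orthogonal, so

$$\|PDy\|^2=\|Dy\|^2-\|O_0Dy\|^2=\|Dy\|^2-\|y\|^2+1=1-\|Cy\|^2.$$

Also $\|Cy\|^2\ge(1-\rho^2)\|y\|^2\ge1-\rho^2$. Equation (7) is the Sherman–Morrison formula for $O_0^+=O_0+gv^*$. ■

In both kinds of step, the conditional distribution of $gv^*$ is invariant under multiplication by $z$ with $|z|=1$. When taking expectations we may therefore replace $g$ by $zg$ and average over $z$ first. We call this *phase averaging*. The function $z/(1-z\zeta)$ has mean $0$ and mean square modulus $1/(1-|\zeta|^2)$. By (6), $(\|\Theta g\|^2-|\zeta|^2)/(1-|\zeta|^2)\le\rho^2$. Hence, given the past,

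$$\mathbb E\|a^+\|^2\le\|a\|^2-(1-\rho^2)\,\mathbb E|v^*a|^2. \tag{8}$$

### 4.2 Optimality of $\sigma$

Corollary 3.1 shows that rare patterns can be removed cheaply. A lower bound in terms of $\sigma$ therefore needs an assumption such as large multiplicity.

**Theorem 4.1** *Suppose that every pattern that occurs does so at least $250\sigma^2$ times. For $\epsilon\le1/10$,*

$$\sigma/4\le N(\epsilon)\le2\sigma\big(\ln(1/\epsilon)+7\big).$$

**Proof:** The upper bound follows from Theorem 3.1. Let $\phi,\psi$ attain (3), and let $\tau_k$ be the $k$-th term, so that $\sum_k\tau_k=\sigma$. Rescale so that

$$\sum_j\phi_j\gamma_{kj}=\sum_j\psi_j\gamma_{kj}^{-1}=\tau_k.$$

From one copy of each pattern we can form $(\tau_k)_k$ as an arithmetic mean, or $(1/\tau_k)_k$ as a harmonic mean. The $4p$ exceptional patterns of the model problem are arithmetic or harmonic means of these two. By Lemma 4.1, applied twice, $4d+4p$ copies of each pattern suffice to produce the model problem. We may thus take $d=\lceil60\sigma^2\rceil$, and we may assume $N\le\sigma$.

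Define comparison vectors $b_k$, starting from $b_k=e_k$. In a backward step put $b_k^+=(I-vv^*)b_k$. In a forward step let $\mathcal F_1$ consist of the vectors in $\mathcal F$ orthogonal to $v,b_1,\dots,b_p$. Let $\hat g$ be the orthogonal projection of $g$ onto $\mathcal F_1$, and put

$$b_k^+=(I-vv^*)b_k+(v^*b_k)\hat g.$$

The Gram matrix of the $b_k$ never increases. Thus $\|b_k\|\le1$ and $\sum_k|v^*b_k|^2\le1$ at every step. If $\mu_k$ is the expected sum of $|v^*b_k|^2$ over the forward steps, then

$$\sum_k\mu_k\le N. \tag{9}$$

In a forward step let $\beta=\dim\mathcal F_1/(d-s)$. By Lemma 4.3, $\mathbb E\,\hat g^*\Theta g=\rho\beta$. Phase averaging in (7) gives, conditionally on the past,

$$\mathbb E\,(b^+)^*a^+=b^*a-(1-\rho\beta)\,\overline{v^*b}\;v^*a.$$

Since $1-\rho=2/(1+\tau)\ge1/\sigma$ and $s<2N$,

$$1-\beta\le\frac{s+2p+1}{d-s}\le\frac{4\sigma}{58\sigma^2}\le\frac{1-\rho}{10}.$$

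Hence $0<1-\rho\beta\le1.1(1-\rho)$. In a backward step, phase averaging gives

$$\mathbb E\,(b^+)^*a^+=\Big(1-\frac1{d-s}\Big)b^*a.$$

By (8), $\mathbb E|b^*a|\le1$ at all times. So the backward steps change $\mathbb E\,b^*a$ by at most $2N/(d-2N)\le0.1$ in total.

Also by (8), the expected sum of $|v^*a_k|^2$ over all steps is at most $1/(1-\rho_k^2)$. Let $\eta_k^2$ be the final value of $\mathbb E\|a_k\|^2$. The quantity $\mathbb E\,b_k^*a_k$ starts at $1$ and ends with modulus at most $\eta_k$. The Cauchy–Schwarz inequality now gives

$$0.9-\eta_k\le1.1(1-\rho_k)\sqrt{\frac{\mu_k}{1-\rho_k^2}}=1.1\sqrt{\mu_k/\tau_k}.$$

Multiply by $\tau_k$ and sum over $k$. Lemma 4.2 gives $\sum_k\tau_k\eta_k\le\sqrt8\,\epsilon\sigma$, and with (9) we obtain

$$(0.9-\sqrt8\,\epsilon)\,\sigma\le1.1\sqrt{\sigma N}.$$

For $\epsilon\le1/10$ this implies $N\ge\sigma/4$. ■

### 4.3 Dependence on the Accuracy

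Theorems 4.2 and 4.3 both rest on the case of equal parameters.

**Lemma 4.4** *Let all $\tau_k$ equal $\tau>1$, and let $\rho=(\tau-1)/(\tau+1)$. If the model problem has an $\epsilon$-accurate method with $N$ passes, and $d\ge10\max\{N,p\}$, then*

$$N\ge\frac p2\,\frac{\ln(1/(5\epsilon))}{\ln(1/\rho)}.$$

**Proof:** We need the following inequality. Let $0\preceq B\preceq I$ have the eigenvalue $1$ with multiplicity $r\ge2$, and let $x$ be uniform on the complex unit sphere. Then

$$-\mathbb E\ln x^*Bx\le\frac{\operatorname{tr}(I-B)}{r-1}. \tag{10}$$

Indeed, $x^*Bx$ is distributed as $\sum\lambda_i\chi_i/\sum\chi_i$, where the $\lambda_i$ are the eigenvalues and the $\chi_i$ are independent standard exponential variables. Its negative logarithm is at most $\sum_{\lambda_i<1}(1-\lambda_i)\chi_i\big/\sum_{\lambda_i=1}\chi_i$. The mean of this quotient is the right hand side of (10).

Now all $D_k$ are equal. Let $M=[a_1\ \cdots\ a_p]$ and $\Psi=\ln\det M^*M$, so that $\Psi=0$ initially. In a given step let $P_1$ project onto the orthogonal complement of $v$ and the range of $M$. Let $c$ be the length of the projection of $v$ onto the range of $M$.

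Write $M^+(z)$ for the result of (7) with $g$ replaced by $zg$. The matrix

$$(I-P_1)M^+(z)+z^{-1}P_1M^+(z)$$

is holomorphic for $|z|\le1$ and has the same Gram matrix as $M^+(z)$ for $|z|=1$. Its value at $0$ is $(I-vv^*)M+P_1\Theta g\,v^*M$. By the Cauchy–Binet formula, its Gram determinant is a sum of squared moduli of holomorphic functions, so the logarithm of this determinant is subharmonic. The phase average of $\Psi^+-\Psi$ is therefore at least

$$\ln\big(1-c^2+c^2\|P_1\Theta g\|^2\big)\ge\max\{\ln(1-c^2),\ \ln\|P_1\Theta g\|^2\}.$$

Put $d'=d-4N-2p$, so that $d'\ge0.4d\ge4N$. In a backward step, apply (10) on $\operatorname{range}(P)$ to the projector onto the complement of the range of $M$. This gives $-\mathbb E\ln(1-c^2)\le p/d'$.

In a forward step, apply (10) to $B=\rho^{-2}\Theta^*P_1\Theta$ on $\operatorname{range}(P')$. By Lemma 4.3, $B\preceq I$, and the eigenvalue $1$ has multiplicity at least $d-2s-2p-1\ge d'+1$. In particular,

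$$\operatorname{tr}(I-B)\le2p+1+2N.$$

We need a second bound when $\rho$ is close to $1$. By (6), and since $I-P_1$ has rank at most $p+1$,

$$\operatorname{tr}(I-B)\le p+1+\rho^{-2}\operatorname{tr}(C^2YP'Y^*)-(\rho^{-2}-1)(d-s).$$

Moreover,

$$YP'Y^*\preceq Y(I-O_0D^2O_0^*)Y^*=Y+Y^*-I.$$

As in Lemma 4.2, $Y$ is the conditional mean of $(I-OD)^{-1}$. It is thus a bounded martingale starting at $I$, and $\mathbb EY=I$ at the stopping time just before the $i$-th forward step, for each $i$. Using $\operatorname{tr}C^2=d-\rho^2(d-p)$, we obtain at these times

$$\mathbb E\operatorname{tr}(I-B)\le2p+1+2N\min\{1,\rho^{-2}-1\}\le3p+3N\lambda,\qquad\lambda=\ln\rho^{-2}.$$

Summing over all steps gives

$$-\mathbb E\Psi\le N\lambda+\frac{N(4p+3N\lambda)}{d'}\le\frac74N\lambda+p.$$

The same estimates show inductively that $M$ keeps full rank almost surely. By Lemma 4.2, the arithmetic-geometric mean inequality and Jensen's inequality,

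$$8\epsilon^2\ge\frac1p\,\mathbb E\operatorname{tr}M^*M\ge\exp\Big(-\frac{7N\lambda}{4p}-1\Big).$$

The assertion follows because $8\exp(1)<25$. ■

The logarithm in Theorem 3.1 is therefore needed when the problems play symmetric roles and $\sigma$ is not close to $p$.

**Theorem 4.2** *Let $\epsilon\le1/10$. Suppose that the set of patterns is invariant under a transitive group of permutations of the $p$ problems, and that each pattern in it occurs at least $50\sigma\ln(1/\epsilon)$ times. Then*

$$N(\epsilon)\ge\tfrac14(\sigma-p)\ln\frac1{5\epsilon}.$$

**Proof:** Regard $\phi$ and $\psi$ as measures on the set of patterns. The sum in (3) is concave in $(\phi,\psi)$, so averaging over the group gives a maximizer whose terms all equal $\tau=\sigma/p$. We may assume $\tau>1$ and $N(\epsilon)\le\sigma\ln(1/\epsilon)$. As in Theorem 4.1, the copies suffice to produce the model problem with $d=\lceil10\sigma\ln(1/\epsilon)\rceil$. Now use Lemma 4.4 and $\ln(1/\rho)\le2/(\tau-1)$. ■

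For one problem no multiplicity is needed. Let $p=1$, and sort the ratios as $\gamma_1\le\dots\le\gamma_n$. Put $\kappa(i)=\gamma_{n-i}/\gamma_{i+1}$ if $2i<n$, and $\kappa(i)=1$ otherwise. Define

$$t_i=\ln(1/\epsilon)\Big/\ln\frac{\sqrt{\kappa(i)}+1}{\sqrt{\kappa(i)}-1},\qquad\Phi=\min_{i\ge0}\,(i+1+t_i),$$

with $t_i=0$ when $\kappa(i)=1$.

**Theorem 4.3** *For $p=1$, all weights and $\epsilon\le1/25$,*

$$\Phi/45\le N(\epsilon)\le2\Phi.$$

*The upper bound is achieved, after rescaling, by conjugate gradients with a preconditioner from [1].*

**Proof:** If $2i<n$, rescale so that $\gamma_{i+1}\le1\le\gamma_{n-i}$. Let $K$ agree with $G$ at the $i$ largest and $i$ smallest ratios, and with $H$ elsewhere. By [1, Corollary 3.1], the eigenvalues of $(AKA^T)^{-1}AGA^T$ lie in $[\gamma_{i+1},\gamma_{n-i}]$. If $2i\ge n$, take $K=G$. The correction takes at most $2i$ passes and the right hand side takes one. By the standard conjugate gradient bound, at most $2t_i+1$ iterations are needed. This proves the upper bound.

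Let $N=N(\epsilon)$. We have $N\ge1$, since without products $A$ cannot be told from $-A$. Put $d=10N$ and $i=4d$. If $\kappa(i)>1$, rescale so that $\gamma_{n-i}=\tau$ and $\gamma_{i+1}=1/\tau$. Pair the $i$ largest ratios with the $i$ smallest. Every number in $[1/\tau,\tau]$ is a weighted arithmetic mean of each pair, so Lemma 4.1 produces the model problem. Since $\ln(1/(5\epsilon))\ge\frac12\ln(1/\epsilon)$, Lemma 4.4 gives $t_i\le4N$. This also holds if $\kappa(i)=1$. Hence $\Phi\le40N+1+4N\le45N$. ■

## 5 Final Remarks

For one problem, the trade in [1] between corrected columns and iterations is the best use of an old factor, up to a constant and in the worst case over $A$. For several problems, separate treatment can lose a factor of order $p$. Algorithm 3.1 recovers this factor, and its cost is computable from the weights in advance.

The algorithm needs all the right hand sides at once, so it does not apply across successive iterations of one interior-point run. Outside the setting of Section 3.3, its $O(np)$ operations per step must be weighed against the cost of a pass. The lower bounds do not exclude faster convergence for a particular $A$, or gains from direct access to its elements. We have not studied rounding errors or carried out numerical experiments.

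Three questions remain open. One is the exact dependence on $\epsilon$ for batches without symmetry. Another is the complexity of batches whose patterns have small multiplicities. The third is whether a deterministic method can share solves equally well.
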